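# Recovering a Martingale Measure from Approximate Markets: Stability for Continuous Prices and Failure under Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a pricing measure of an unknown market can be recovered from approximations of its law that converge only weakly, with known error bounds. Using Rockafellian perturbations of the probability law and of the solvency constraint, we construct one rule that turns every such sequence into state prices converging to an equivalent local martingale measure of the true market. For continuous prices, the only assumption on the true market is no free lunch with vanishing risk. For locally bounded prices with jumps, we also require a martingale density that is locally $\Phi$-integrable, where $\Phi$ is any superlinear convex function fixed in advance. The rule gives strongly consistent estimators from independent sample paths. We then show that superlinearity cannot be dropped. Over all complete markets, with jumps allowed, the smallest worst-case asymptotic error in estimating the price of a bounded continuous claim is half the range of its possible prices. This is the error achieved without any data. For a European call, markets with one asset and at most one jump already produce this failure.

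## 1 Introduction

The Fundamental Theorem of Asset Pricing attaches a martingale measure to an arbitrage-free market [6, 7]. Its input is the exact law of the market, including its null sets. In applications one has a scenario tree, a simulator or an empirical distribution. Such an approximation may admit arbitrage, reveal information too early, or contain unlikely scenarios of enormous impact. Its martingale measures, when they exist, can be far from every martingale measure of the true market.

Breytmann, Deride and Hernández [4] study the stability of dual valuation through Rockafellian perturbations, in the line of [16, 18]. On a fixed finite tree without short sales, they prove convergence of shadow prices and relate them to supermartingale measures. They also show that critical scenarios, with vanishing probability and unbounded impact, destroy epi-convergence. They leave open the extensions to short selling and to semimartingale prices.

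In continuous time, the convergence results known to us place conditions on the approximating markets. Hubalek and Schachermayer [12] connect convergence of option prices with contiguity of the physical and risk-neutral measures, and Prigent [15] treats the minimal martingale measure. Bayraktar, Dolinsky and Guo [3] obtain continuity of utility maximization by assuming, among other things, convergence of martingale densities. On the statistical side, Obłój and Wiesel [14] estimate superhedging prices in one period, and in several periods with independent returns. They balance the radius of a Wasserstein ball against a bound on martingale densities, and theirs is the work closest to ours in spirit. Buehler et al. [5] compute martingale measures for a given simulator by utility maximization.

We ask whether valuation can be modified so that it is stable along *every* weak approximation with known error bounds. Our first result, Theorem 4.1, answers this positively for all continuous markets satisfying no free lunch with vanishing risk (NFLVR). A single rule produces strictly positive state prices on the approximating scenarios. They converge to an equivalent local martingale measure that depends only on the true law. Short selling is allowed, and contiguity is part of the conclusion. The theorem also covers locally bounded NFLVR markets with jumps that have a locally $\Phi$-integrable martingale density, for a superlinear $\Phi$ fixed in advance.

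Minimizing entropy, or another fixed superlinear divergence, cannot give this result. Even in a complete continuous market, the pricing density can have any distribution on $(0,\infty)$ with mean one. We instead express the $L^1$ distance to the set of pricing densities as the value of an investment problem. A Rockafellian relaxation makes that value lower semicontinuous in the law, and this suffices to select a density.

Our second result, Theorem 5.3, shows where stability ends. If arbitrary jumps are allowed, no method can estimate even the replication price in all complete markets from independent paths. For each bounded continuous claim, a constant estimator has the best worst-case asymptotic error. Together, the two results show that local $\Phi$-integrability permits stable valuation exactly when $\Phi$ is superlinear (Theorem 5.4).

Several tools are borrowed. The investment problem is a Lagrangian form of quantile hedging [11]. The selection argument adapts the successive approximations of Kuratowski and Ryll-Nardzewski [13] and the use of countable unions of closed hypotheses by Dembo and Peres [9]. The lower bound uses a randomized construction of the kind familiar from slow-rate theorems [10].

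### 1.1 Preliminaries

Fix $\xi_0\in\mathbb R^d$. Let $\Omega$ be the Polish space of càdlàg paths $[0,1]\to\mathbb R^d$ starting at $\xi_0$, with the Skorokhod topology, and let $\xi$ be the canonical process. The set $\mathcal P$ of Borel probability measures on $\Omega$ carries the weak topology and the Prokhorov metric $\rho\le1$. We write $\|f\|_P=\mathbb E_P|f|$, and $Z\cdot P$ for the measure with density $Z$. Uniform convergence in probability is abbreviated to ucp, and $\mathbb N=\{1,2,\dots\}$.

Throughout, $\Phi:\mathbb R_+\to\mathbb R_+$ is convex with $\Phi(0)=0$. It is *superlinear* if $\Phi(z)/z\to\infty$ as $z\to\infty$. In that case its conjugate $\Psi(a)=\sup_{z\ge0}\{az-\Phi(z)\}$ is finite, continuous and nondecreasing, with $\Psi(0)=0$.

We use the following compactness theorem, stated for processes that are constant after time $1$.

**Theorem 1.1** (Delbaen and Schachermayer [8, Theorem D]). *Let $M$ be an $\mathbb R^k$-valued local martingale on $[0,1]$, and let $w\ge1$ be integrable. Let $H^n$ be predictable and $M$-integrable, with $(H^n\cdot M)_t\ge-w$ for all $n$ and $t$. Then there are $K^n\in\operatorname{conv}\{H^n,H^{n+1},\dots\}$ and a predictable $M$-integrable $H$ such that $H\cdot M$ is a supermartingale, $(K^n\cdot M)_1$ converges almost surely, and $(H\cdot M)_1\ge\lim_n(K^n\cdot M)_1$.*

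## 2 Market model and recovery problem

The process $\xi$ describes the environment. The discounted prices of the $k$ risky assets are $S_t=\sigma(\xi_t)$, for a fixed continuous map $\sigma:\mathbb R^d\to\mathbb R^k$. A *market* is a law $P\in\mathcal P$, with the usual $P$-augmentation of the filtration generated by $\xi$.

Let $\mathcal N$ be the set of markets in which $S$ is a locally bounded semimartingale satisfying NFLVR. By [7], these are the markets in which $S$ is locally bounded and has an equivalent local martingale measure (ELMM). For $P\in\mathcal N$, put
$$
\mathcal Z(P)=\{Z\in L^1_+(P):\ \mathbb E_PZ=1,\ S\text{ is a local martingale under }Z\cdot P\}.
$$
This set is convex, and local boundedness makes it closed in $L^1(P)$.

A *wealth process* is $X=x+H\cdot S$, with $x$ constant and $H$ predictable and $S$-integrable. We recall two facts for $P\in\mathcal N$ [1, 7].

* If $X\ge0$, then $\mathbb E_P[ZX_1]\le X_0$ for all $Z\in\mathcal Z(P)$.
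* For every $G\in L^\infty_+(P)$, there is a wealth process $X\ge0$ with $X_1\ge G$ and $X_0=\sup_{Z\in\mathcal Z(P)}\mathbb E_P[ZG]$.

**Definition 2.1.** A market $P\in\mathcal N$ belongs to $\mathcal N_\Phi$ if, for every $\varepsilon>0$, there are a stopping time $\tau\le1$, a strictly positive probability density $Y$ and a constant $c>0$ such that
$$
P(\tau<1)<\varepsilon,\qquad S^\tau\text{ is a bounded martingale under }Y\cdot P,\qquad \mathbb E_P\Phi(cY)<\infty .
$$

The condition is local, and the bounds may depend on $P$ and $\varepsilon$ in any way. It holds automatically in several basic cases.

**Proposition 2.2.** *Let $P\in\mathcal N$. Then $P\in\mathcal N_\Phi$ for every $\Phi$ in each of the following cases.*

*(i) $S$ is continuous.*

*(ii) $S=S_0+M+\int d\langle M^c\rangle\beta$, where $M$ is a local martingale with continuous part $M^c$, and $\beta$ is predictable with $\int_0^1\beta^\top d\langle M^c\rangle\beta<\infty$ almost surely.*

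*(iii) $S$ changes only at finitely many deterministic dates.*

*Moreover, every $P\in\mathcal N$ belongs to $\mathcal N_\Phi$ for some superlinear $\Phi$. If $\Phi$ is not superlinear, then $\mathcal N_\Phi=\mathcal N$.*

*Proof.* A continuous process with an ELMM satisfies the structure condition [17], so (i) is a case of (ii).

In case (ii), choose $\tau$ with $P(\tau<1)<\varepsilon$ such that $S$ and the continuous process $\mathcal E(-\beta\cdot M^c)$ are bounded on $[0,\tau]$. By Girsanov's theorem, the bounded density $Y=\mathcal E(-\beta\cdot M^c)_\tau$ has the required properties.

In case (iii), choose $\tau$ with $P(\tau<1)<\varepsilon$ and $S^\tau$ bounded. Let $t_1<t_2<\cdots$ be the dates. Along $\mathcal F_{t_1-}\subset\mathcal F_{t_1}\subset\mathcal F_{t_2-}\subset\cdots$, the process $S^\tau$ is an arbitrage-free market with finitely many periods. By [6], it has an equivalent martingale measure with bounded density. Under that measure $S^\tau$ is also a martingale in continuous time.

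For the last two assertions, let $Y$ be the density of an ELMM. The first follows from the de la Vallée-Poussin theorem. The second holds because a $\Phi$ that is not superlinear satisfies $\Phi(z)\le Cz$. ∎

**Definition 2.3.** An *approximation* of $P$ is a sequence $(P^\nu,\delta^\nu)\in\mathcal P\times(0,1]$ with $\rho(P^\nu,P)\le\delta^\nu\to0$. A *valuation rule* is any map $R:\mathcal P\times(0,1]\to\mathcal P$. It is *stable* on $\mathcal C\subset\mathcal N$ if, for every $P\in\mathcal C$ and every approximation of $P$, the measures $R(P^\nu,\delta^\nu)$ converge weakly to an ELMM for $P$.

**Remark 2.4.** The laws $P^\nu$ may be singular with respect to $P$, admit arbitrage, or fail to be semimartingale laws. One may take $P^\nu=(1-\delta^\nu)P+\delta^\nu\mu^\nu$ with arbitrary $\mu^\nu\in\mathcal P$. Critical scenarios of unbounded impact, as in [4, Section 3.4], are therefore included.

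## 3 Rockafellian perturbations and stability

In Sections 3 and 4, $\Phi$ is superlinear.

### 3.1 An investment problem and its dual

Let $f\ge0$ be bounded and continuous on $\Omega$. We regard $f$ as a candidate pricing density. An investor may sell any payoff between $0$ and $1$ at the prices given by $f$, and must hedge it in the market. With $U(x)=\min\{x^+,1\}$, the best profit is
$$
v(P,f)=\sup\big\{\mathbb E_P[f\,U(X_1)]-X_0:\ X\text{ a wealth process},\ X\ge0\big\}.\tag{3.1}
$$

**Lemma 3.1** (Strong duality). *For $P\in\mathcal N$,*
$$
\inf_{Z\in\mathcal Z(P)}\|f-Z\|_P=2v(P,f)+1-\mathbb E_Pf .
$$

*Proof.* For $Z\in\mathcal Z(P)$ we have $\|f-Z\|_P=2\mathbb E_P(f-Z)^++1-\mathbb E_Pf$. The set $\{0\le G\le1\}$ is convex and weak\*-compact in $L^\infty(P)$. The minimax theorem therefore gives
$$
\inf_Z\mathbb E_P(f-Z)^+=\sup_{0\le G\le1}\Big\{\mathbb E_P[fG]-\sup_Z\mathbb E_P[ZG]\Big\}.
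$$
Superhedging $G$ shows that the right side is at most $v(P,f)$. Taking $G=U(X_1)$ for a wealth process $X\ge0$ gives the reverse inequality. ∎

### 3.2 Rockafellian in the solvency constraint

The feasible set in (3.1) depends on the null sets of $P$, which an approximation does not preserve. We therefore pass to strategies defined on every path, and we relax the constraint $X\ge0$.

A process $X$ is *elementary* if
$$
X_t=x+\sum_{j=0}^{J-1}\big\langle h_j(\xi_{t_0},\dots,\xi_{t_j}),\ S_{t\wedge t_{j+1}}-S_{t\wedge t_j}\big\rangle ,
$$
where $x\ge0$, $0=t_0<\dots<t_J=1$, and the $h_j$ are bounded and continuous. Put $W_t=1+\sup_{s\le t}|S_s|$.

A perturbation $u:\Omega\to\mathbb R_+$ replaces the constraint by $X_t+uW_t\ge0$ for all $t$, at the cost $\mathbb E_P\Psi(\theta u)$, where $\theta>0$. The smallest feasible perturbation is
$$
u_X=\sup_{t\le1}X_t^-/W_t .
$$
It satisfies $|u_X-u_{X'}|\le\sup_t|X_t-X'_t|$. For elementary $X$, the weight $W$ gives $u_X\le2\sum_j\|h_j\|_\infty$ on all of $\Omega$, however large the prices are.

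The relaxed value is
$$
v_\theta(P,f)=\sup\big\{\mathbb E_P[f\,U(X_1)-\Psi(\theta u_X)]-X_0:\ X\text{ elementary}\big\}.\tag{3.2}
$$
It is defined for every $P\in\mathcal P$, lies in $[0,\|f\|_\infty]$, and is nonincreasing in $\theta$. For $\Phi(z)=z^2/2$ the penalty is quadratic.

Call an elementary $X$ *$P$-continuous* if the map $(X_1,u_X):\Omega\to\mathbb R^2$ is continuous at $P$-almost every path. The next lemma is proved in Appendix A.

**Lemma 3.2** (Elementary approximation).

*(i) Let $P\in\mathcal P$ and let $X$ be elementary. There are $P$-continuous elementary processes $X^n$ such that $X^n_0=X_0$, the $u_{X^n}$ are uniformly bounded, and $\sup_t|X^n_t-X_t|\to0$ on every path.*

*(ii) Let $P\in\mathcal N$ and let $X\ge0$ be a wealth process with $\Delta X\ge-1$. Let $\psi:\mathbb R_+\to\mathbb R_+$ be continuous with $\psi(0)=0$, and let $\varepsilon>0$. There is a $P$-continuous elementary $X'$ with $X'_0=X_0$ and*
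$$
\mathbb E_P\big[1\wedge|X'_1-X_1|+\psi(u_{X'})\big]<\varepsilon .
$$

### 3.3 Semicontinuity and asymptotic exactness

**Proposition 3.3.** *Let $f\ge0$ be bounded and continuous.*

*(i) For every $\theta$, the map $P\mapsto v_\theta(P,f)$ is lower semicontinuous on $\mathcal P$.*

*(ii) If $P\in\mathcal N$, then $v_\theta(P,f)\ge v(P,f)$ for every $\theta$.*

*(iii) If $P\in\mathcal N_\Phi$, then $v_\theta(P,f)\downarrow v(P,f)$ as $\theta\to\infty$.*

*Proof.* (i) Fix $P$. By Lemma 3.2(i) and bounded convergence, the supremum (3.2) at $P$ can be restricted to $P$-continuous processes. For each of these, the integrand is bounded and $P$-almost surely continuous. Its expectation, as a function of the law, is thus continuous at $P$. This gives lower semicontinuity at $P$.

(ii) Let $X\ge0$ be a wealth process, and stop it when it first enters $[1,\infty)$. This does not decrease $U(X_1)$, and the stopped process has jumps at least $-1$. Apply Lemma 3.2(ii) with $\psi=\Psi(\theta\,\cdot)$, and use $|U(a)-U(b)|\le1\wedge|a-b|$.

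(iii) Let $v_\infty=\lim_\theta v_\theta(P,f)\ge0$. Choose elementary $X^n$ such that, with $u_n=u_{X^n}$,
$$
\mathbb E_P[f\,U(X^n_1)-\Psi(2^nu_n)]-X^n_0\ge v_\infty-1/n .\tag{3.3}
$$
Then $X^n_0+\mathbb E_P\Psi(2^nu_n)\le\|f\|_\infty+1$.

Fix $\varepsilon>0$, and take $\tau$, $Y$ and $c$ from Definition 2.1. Young's inequality gives
$$
c\,2^n\,\mathbb E_P[Yu_n]\le\mathbb E_P\Phi(cY)+\|f\|_\infty+1 .
$$
Hence $\sum_nu_n$ is integrable under $Y\cdot P$, and $u_n\to0$ almost surely. Pass to a subsequence along which $X^n_0\to x$.

Let the constant $C$ bound $W_\tau$. Then $X^n_{t\wedge\tau}\ge-Cu_n$. We may therefore apply Theorem 1.1 under $Y\cdot P$, with $M=S^\tau$ and $w=1+\|f\|_\infty+C\sum_nu_n$. We obtain convex combinations $\tilde X^n\in\operatorname{conv}\{X^n,X^{n+1},\dots\}$ and a wealth process $X=x+H\cdot S^\tau$ with
$$
X_1\ge\lim_n\tilde X^n_\tau\ge0 .
$$
Since $X$ is a supermartingale under $Y\cdot P$, it is nonnegative.

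Let $G_n$ be the corresponding convex combinations of the variables $U(X^n_1)$. We have
$$
U(X^n_1)\le\min\{X^n_\tau,1\}+Cu_n+\mathbf 1_{\{\tau<1\}} .
$$
Concavity of $\min\{\cdot,1\}$ then gives $\limsup_nG_n\le U(X_1)+\mathbf 1_{\{\tau<1\}}$. Drop the penalty in (3.3), take convex combinations, and apply Fatou's lemma to the bounded variables $fG_n$. This yields
$$
v_\infty\le\mathbb E_P[f\,U(X_1)]-x+\varepsilon\|f\|_\infty\le v(P,f)+\varepsilon\|f\|_\infty .
$$
Let $\varepsilon\to0$ and use (ii). ∎

## 4 Dual stability and recovery of a martingale measure

### 4.1 Probability perturbation

We now also perturb the law. A candidate density is accepted if it passes a test under *some* law within the error bound. Lower semicontinuity ensures that each wrongly accepted candidate is eventually discarded.

**Theorem 4.1** (Stable fundamental theorem). *Let $\Phi$ be superlinear. One can assign to each $(P',\delta)\in\mathcal P\times(0,1]$ a bounded, continuous, strictly positive function $Z(P',\delta)$ on $\Omega$, of mean one under $P'$, with the following property.*

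*Every $P\in\mathcal N_\Phi$ has an ELMM $Q_P=Z_P\cdot P$ such that, along every approximation of $P$, the functions $Z^\nu=Z(P^\nu,\delta^\nu)$ satisfy:*

*(i) $Z^\nu\to Z_P$ in $L^1(P)$;*

*(ii) the law of $(\xi,Z^\nu)$ under $P^\nu$ converges weakly to the law of $(\xi,Z_P)$ under $P$;*

*(iii) $Q^\nu=Z^\nu\cdot P^\nu$ converges weakly to $Q_P$, and the sequences $(Q^\nu)$ and $(P^\nu)$ are mutually contiguous.*

*In particular, one valuation rule is stable on all markets with continuous prices that satisfy NFLVR.*

*Proof.* **Step 1: candidates.** Fix a countable family $\mathcal A$ of nonnegative bounded continuous functions that is dense in $L^1_+(P)$ for every $P\in\mathcal P$. For instance, take the positive parts of the rational polynomials in the truncated distances to the points of a countable dense subset of $\Omega$. Density follows from the monotone class theorem.

Enumerate $\mathcal A\times\mathbb N$ as $(g_i,\theta_i)_{i\in\mathbb N}$, and put
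$$
D_i(P)=2v_{\theta_i}(P,g_i)+1-\mathbb E_Pg_i .
$$
Each $D_i$ is lower semicontinuous on $\mathcal P$. For $P\in\mathcal N_\Phi$, Lemma 3.1 and Proposition 3.3 give two properties.

(a) For every $i$, $\inf_{Z\in\mathcal Z(P)}\|g_i-Z\|_P\le D_i(P)$.

(b) For every $Z\in\mathcal Z(P)$ and $\varepsilon>0$, infinitely many $i$ satisfy both $\|g_i-Z\|_P<\varepsilon$ and $D_i(P)<\varepsilon$.

**Step 2: the limit density.** Fix $P\in\mathcal N_\Phi$. Enumerate $\mathbb N^2$ as $(a_n,l_n)_{n\in\mathbb N}$, and set $\varepsilon_{n,m}=2^{-l_n-m}$ for $m\ge0$. Define
$$
\begin{aligned}
i(n,0)&=\min\{i\ge a_n:\ D_i(P)\le\varepsilon_{n,0}\},\\
i(n,m+1)&=\min\{i:\ D_i(P)\le\varepsilon_{n,m+1},\ \ \|g_i-g_{i(n,m)}\|_P\le2\varepsilon_{n,m}\}.
\end{aligned}\tag{4.1}
$$
The first set is nonempty by (b). For the second, (a) provides $Z\in\mathcal Z(P)$ within $\frac32\varepsilon_{n,m}$ of $g_{i(n,m)}$, and we apply (b) to this $Z$ with $\varepsilon=\varepsilon_{n,m+1}$.

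For each $n$, the sequence $(g_{i(n,m)})_m$ is Cauchy in $L^1(P)$. By (a) and closedness, its limit $Z_n$ belongs to $\mathcal Z(P)$. Moreover,
$$
\|Z_n-g_{i(n,m)}\|_P\le4\varepsilon_{n,m}.
$$

The sequence $(Z_n)$ is dense in $\mathcal Z(P)$. Indeed, given $Z\in\mathcal Z(P)$ and $l\in\mathbb N$, let $a$ be an index supplied by (b) for $\varepsilon=2^{-l}$. If $(a_n,l_n)=(a,l)$, then $i(n,0)=a$, and so $\|Z_n-Z\|_P\le5\cdot2^{-l}$.

Put $Z_P=\sum_n2^{-n}Z_n\in\mathcal Z(P)$. On $\{Z_P=0\}$ all the $Z_n$ vanish, and hence every element of $\mathcal Z(P)$ vanishes there. Since an ELMM exists, $Z_P>0$ almost surely.

For $m\in\mathbb N$, define the strictly positive, bounded, continuous function
$$
f_m=2^{-m}+\sum_{n\le m}2^{-n}g_{i(n,m)} .\tag{4.2}
$$
Since $\varepsilon_{n,m}\le2^{-m-1}$, we have
$$
\|f_m-Z_P\|_P\le4\cdot2^{-m},\qquad\|f_{m+1}-f_m\|_P\le6\cdot2^{-m}.\tag{4.3}
$$

**Step 3: the rule.** Once the preceding index is fixed, each line of (4.1) has the form $\min\{i:P\in F_i\}$, where the $F_i$ are closed subsets of $\mathcal P$.

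Given $(P',\delta)$, let $\mathbb B$ be the closed ball of radius $\delta$ around $P'$. Define $\hat i(n,m)$ by the same recursion, with "$P\in F_i$" replaced by "$\mathbb B\cap F_i\ne\emptyset$" and with $\min\emptyset=1$. Define $\hat f_m$ from these indices as in (4.2).

Let $\hat m$ be the largest integer $m\in[1,1/\delta]$ such that
$$
\sup_{P''\in\mathbb B}\|\hat f_{j+1}-\hat f_j\|_{P''}\le8\cdot2^{-j}\qquad\text{for all }1\le j<m .\tag{4.4}
$$
Set $Z(P',\delta)=\hat f_{\hat m}/\mathbb E_{P'}\hat f_{\hat m}$. This definition does not involve $P$.

**Step 4: convergence.** Take an approximation of $P$, with balls $\mathbb B^\nu$. Each $\mathbb B^\nu$ contains $P$ and lies within distance $2\delta^\nu$ of it. Thus a closed set containing $P$ meets every $\mathbb B^\nu$, while a closed set not containing $P$ meets only finitely many of them.

Each minimum in (4.1) is preceded by finitely many indices. By induction on $m$, for every $(n,m)$ we therefore have $\hat i(n,m)=i(n,m)$ for all large $\nu$.

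Fix $m$. For large $\nu$ we have $\hat f_j=f_j$ for all $j\le m$. The map $P''\mapsto\|f_{j+1}-f_j\|_{P''}$ is continuous, so (4.3) shows that (4.4) eventually holds for this $m$. Hence $\hat m\ge m$ for large $\nu$. Write $f^\nu=\hat f_{\hat m}$. Summing (4.4) over $m\le j<\hat m$ gives
$$
\|f^\nu-f_m\|_P\le16\cdot2^{-m},\qquad\|f^\nu-f_m\|_{P^\nu}\le16\cdot2^{-m}\qquad\text{for all large }\nu.\tag{4.5}
$$

By (4.3) and (4.5), $f^\nu\to Z_P$ in $L^1(P)$. Since $\mathbb E_{P^\nu}f_m\to\mathbb E_Pf_m$, the same bounds give $\mathbb E_{P^\nu}f^\nu\to1$. This proves (i).

For fixed $m$, continuity of $f_m$ implies that the law of $(\xi,f_m)$ under $P^\nu$ converges to its law under $P$. Test against bounded Lipschitz functions, use (4.3) and (4.5), and let $m\to\infty$. This proves (ii).

The variables $Z^\nu$ are nonnegative and have mean one under $P^\nu$, as does their limit in law. They are therefore uniformly integrable, and (ii) gives $Q^\nu\to Q_P$. Since $Z_P>0$ and $\mathbb E_PZ_P=1$, Le Cam's first lemma gives mutual contiguity. ∎

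**Remark 4.2.** The measures $Q^\nu$ need not be martingale measures of the approximating markets, which may have none. In an incomplete market, $Q_P$ may depend on $\Phi$ and on the enumerations fixed in the proof. It does not depend on the approximation.

### 4.2 Sample paths

Independent observations supply their own error bounds.

**Lemma 4.3.** *There are Borel maps $(\omega_1,\dots,\omega_n)\mapsto(P^n,\delta^n)\in\mathcal P\times(0,1]$, each with countable range, with the following property. For every $P\in\mathcal P$ and independent paths $\omega_i$ of law $P$, almost surely $\delta^n\to0$ and $\rho(P^n,P)\le\delta^n$ for all large $n$.*

*Proof.* Choose continuous $\chi_i:\Omega\to[0,1]$ such that
$$
\rho'(P,P')=\sum_i2^{-i}|\mathbb E_P\chi_i-\mathbb E_{P'}\chi_i|
$$
metrizes weak convergence. Apply Hoeffding's inequality to $\chi_1,\dots,\chi_n$. It shows that the empirical law is within $\rho'$-distance $2n^{-1/3}$ of $P$, except with the summable probability $2n\exp(-2n^{1/3})$.

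Let $P^n$ be the first element of a fixed dense sequence in $\mathcal P$ that lies within $\rho'$-distance $n^{-1/3}$ of the empirical law. Put
$$
\delta^n=\tfrac1n\vee\sup\{\rho(P^n,P''):\ \rho'(P^n,P'')\le3n^{-1/3}\}.
$$
Almost surely, for large $n$, this $\rho'$-ball contains $P$ and lies within $\rho'$-distance $6n^{-1/3}$ of $P$. Both assertions follow. ∎

**Corollary 4.4** (Consistent estimation). *There are estimators $Z^n$, based on $n$ independent paths, such that $\|Z^n-Z_P\|_P\to0$ almost surely for every $P\in\mathcal N_\Phi$. For every bounded Borel claim $G$, the price $\mathbb E_{Q_P}G$ has an estimator that is strongly consistent on $\mathcal N_\Phi$.*

*Proof.* Take $Z^n=Z(P^n,\delta^n)$, with $(P^n,\delta^n)$ from Lemma 4.3. To estimate the price, average $(Z^n\wedge n^{1/4})G$ over the next $n$ paths. Apply Hoeffding's inequality conditionally on the first $n$ paths, and then the Borel–Cantelli lemma. Almost surely, the average differs from $\int(Z^n\wedge n^{1/4})G\,dP$ by $o(1)$. This integral converges to $\mathbb E_{Q_P}G$. ∎

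### 4.3 Hedging strategies

A claim is *replicable* under $P$ if it almost surely equals the terminal value of a bounded wealth process.

**Corollary 4.5** (Recovery of hedges). *Let $G:\Omega\to[0,1]$ be continuous. One can assign an elementary process to each $(P',\delta)$ so that the following holds along every approximation of every $P\in\mathcal N_\Phi$ under which $G$ is replicable. The initial capitals $X^\nu_0$ of the assigned processes converge to the replication price, and*
$$
\mathbb E\big[1\wedge|X^\nu_1-G|+u_{X^\nu}\big]\to0\qquad\text{under both }P\text{ and }P^\nu .
$$

*Proof.* Choose $X^\nu$ within $\delta^\nu$ of the infimum, over elementary $X'$, of
$$
|X'_0-\mathbb E_{Q^\nu}G|+\sup_{P''\in\mathbb B^\nu}\mathbb E_{P''}\big[1\wedge|X'_1-G|+u_{X'}\big].
$$
The replicating process is a $Q_P$-martingale, so it takes values in $[0,1]$ and starts at $\mathbb E_{Q_P}G$. Apply Lemma 3.2(ii) to it, with $\psi(a)=a$. The resulting $X'$ is $P$-continuous, so the displayed expression has upper limit at most $\varepsilon$ at $X'$. Hence the infimum tends to zero. Since $P,P^\nu\in\mathbb B^\nu$, the result follows. ∎

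### 4.4 Unbounded prices and claims

For nonnegative prices, a change of numéraire removes local boundedness and gives true martingale measures. Suppose $\sigma\ge0$ componentwise, and put $N=1+\sum_iS^i$ and $\bar S=S/N$.

**Corollary 4.6.** *Consider the markets in which $S$ has an equivalent true martingale measure and the bounded process $\bar S$ satisfies the condition of Definition 2.1. On this class there is a rule satisfying (i)–(iii) of Theorem 4.1, with $S$ a true $Q_P$-martingale. Moreover, $\mathbb E_{Q^\nu}G\to\mathbb E_{Q_P}G$ for every continuous $G$ such that $G/N_1$ is bounded.*

*Proof.* If $S$ is a $Q$-martingale, then $\bar S$ is a martingale under $(N_1/N_0)\cdot Q$. Thus Theorem 4.1 applies to $\bar S$ and gives densities $\bar Z^\nu$ and $\bar Z_P$.

Under $\bar Z_P\cdot P$, both $\bar S$ and $1/N=1-\sum_i\bar S^i$ are martingales. By Bayes' rule, $Z_P=\bar Z_PN_0/N_1$ is the density of an equivalent martingale measure for $S$. Let $Z^\nu$ be $\bar Z^\nu N_0/N_1$ divided by its $P^\nu$-mean. The functions $1/N_1$ and $G/N_1$ are bounded and continuous, so this mean tends to one and all the assertions follow. ∎

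By Proposition 2.2, the condition on $\bar S$ is automatic if $S$ is continuous or changes only at finitely many deterministic dates. In these markets the rule recovers an arbitrage-free call price regardless of the size of the prices in the critical scenarios.

## 5 Failure of recovery under critical scenarios

Every market in $\mathcal N$ lies in $\mathcal N_\Phi$ for some superlinear $\Phi$. One might therefore expect a rule that adapts $\Phi$ to the data. We show that no such rule exists. In this section $S=\xi$.

### 5.1 Markets with one jump

Let $A\subset(0,1)$ be Borel with $\int_Adt/t<\infty$. Let $p>0$ be a Borel function on $(0,1)$ with integral $1/2$. Let $\tau$ have density $p$ on $(0,1)$ and equal $\infty$ with probability $1/2$. Define
$$
y_t=\begin{cases}t,&t<\tau,\\0,&t\ge\tau,\ \tau\in A,\\-1,&t\ge\tau,\ \tau\notin A.\end{cases}
$$
The price rises until it either returns to its initial value or crashes. Write $P_{A,p}$ for the law of $y$, and put
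$$
q(A)=\exp\Big(-\int_A\frac{dt}{t(1+t)}\Big)\in(0,1].
$$

**Lemma 5.1.** *The law $P_{A,p}$ has exactly one equivalent martingale measure $Q$. It satisfies $Q(y_1=1)=Q(y_1=-1)=q(A)/2$.*

*Proof.* The jump has nonzero size, so $y$ and $(\mathbf 1_{\{\tau\le t\}})_t$ generate the same filtration. An equivalent measure $Q$ is determined by $F(t)=Q(\tau>t)$. This function is absolutely continuous and positive, with $F(0)=1$ and $F'<0$ almost everywhere.

The process $y$ is bounded and constant after $\tau$, and $\{\tau>s\}$ is an atom of $\mathcal F_s$. Hence $y$ is a $Q$-martingale if and only if
$$
\mathbb E_Qy_t=tF(t)+\int_0^t\mathbf 1_{A^c}F'\,ds=0\qquad\text{for all }t.
$$
Equivalently, $F+(t+\mathbf 1_{A^c})F'=0$ almost everywhere. The unique solution is
$$
F(t)=\exp\Big(-\int_0^t\frac{ds}{s+\mathbf 1_{A^c}(s)}\Big),
$$
and it has the properties listed above. Thus $Q(y_1=1)=F(1)=q(A)/2$. The other equality follows from $\mathbb E_Qy_1=0$. ∎

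The pricing measure depends on the Lebesgue size of $A$. Observations, however, fall where $p$ has its mass. The next lemma exploits this difference at a sequence of scales.

**Lemma 5.2** (No consistent test). *Let $0<\gamma<1/2$. There are no Borel functions $\varphi_n$ of $n$ independent paths, with values in $[0,1]$, such that for all $(A,p)$*
$$
\mathbb E_{A,p}\varphi_n\to1\ \text{ if }q(A)<\gamma,\qquad\mathbb E_{A,p}\varphi_n\to0\ \text{ if }q(A)>1-\gamma .
$$

*Proof.* Suppose such functions exist. We construct pairs $(A_j,p_j)$, numbers $a_j$ and sample sizes $n_j$, with $A_j\subset[a_j,1)$ and $p_j=1/2$ on $(0,a_j)$. Start from $A_0=\emptyset$, $p_0=1/2$ and $a_0=n_0=1$.

**Step 1: a market with small $q$.** At stage $j\ge1$, choose $0<b_j\le a_{j-1}$ with $n_{j-1}b_j\le1/j$. Put $a_j=\gamma b_j/2$ and $I_j=[a_j,b_j)$. Then
$$
q(A_{j-1}\cup I_j)\le\frac{a_j(1+b_j)}{b_j(1+a_j)}<\gamma .
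$$
Let $P'$ be the law associated with $(A_{j-1}\cup I_j,\,p_{j-1})$. Choose $n=n_j>n_{j-1}$ with $\mathbb E_{P'}\varphi_n\ge1-1/j$.

**Step 2: imitation by a thin set.** Choose an integer $K$ with $2/(\gamma K)\le\gamma2^{-j}$. Choose an integer $L$ and $\eta\in(0,1)$ with $n^2/L+n\eta\le1/j$.

Divide $I_j$ into $L$ equal cells, and each cell into $K$ equal subcells. Select one subcell in each cell, uniformly and independently, and let $B$ be their union. For every outcome,
$$
\int_B\frac{dt}t\le\frac{b_j}{Ka_j}\le\gamma2^{-j}.\tag{5.1}
$$
Let $p^B=p_{j-1}$ outside $I_j$, and let $p^B=\frac12\big((1-\eta)K\mathbf 1_B+\eta\big)$ on $I_j$. This density is positive and gives each cell the same mass as $p_{j-1}$.

A sample from $(A_{j-1}\cup B,\,p^B)$ can be generated in two stages. First determine, for each path, either its value of $\tau$ outside $I_j$ or its cell in $I_j$. This stage has the same law as under $P'$ and is independent of $B$. Then place each time assigned to a cell uniformly in the selected subcell with probability $1-\eta$, and uniformly in the whole cell otherwise.

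Except with probability $n^2/L+n\eta$, no cell is used twice and the second option never occurs. On that event, after averaging over $B$, the times are independent and uniform in their cells, and the corresponding paths all jump to $0$. This is exactly their conditional law under $P'$.

The mean of $\varphi_n$, averaged over $B$, is therefore at least $1-2/j$. Fix an outcome $B$ attaining this bound, and set $A_j=A_{j-1}\cup B$ and $p_j=p^B$.

**Step 3: the limit market.** The intervals $I_j$ are disjoint. Let $A=\bigcup_jA_j$. Let $p=p_j$ on each $I_j$, and $p=1/2$ elsewhere. Then $p>0$ and $\int p=1/2$. By (5.1), $\int_Adt/t\le\gamma$, so $q(A)\ge e^{-\gamma}>1-\gamma$.

The pairs $(A,p)$ and $(A_j,p_j)$ agree outside $(0,b_{j+1})$, and both give this interval mass $b_{j+1}/2$. Consequently,
$$
\mathbb E_{A,p}\varphi_{n_j}\ge1-2/j-n_jb_{j+1}\ge1-3/j .
$$
This contradicts $\mathbb E_{A,p}\varphi_n\to0$. ∎

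### 5.2 The exact error in complete markets

Let $\mathcal K\subset\mathcal N$ be the set of *complete* markets, meaning those with a unique ELMM. For a bounded continuous claim $G$ and $P\in\mathcal K$, let $\pi(P)$ be the expectation of $G$ under that measure. Put
$$
r_G=\tfrac12\Big(\sup_{P\in\mathcal K}\pi(P)-\inf_{P\in\mathcal K}\pi(P)\Big).
$$
An *estimator* is a sequence of Borel maps $\hat\pi_n:\Omega^n\to\mathbb R$. Its asymptotic error at $P$ is
$$
e(\hat\pi,P)=\inf\big\{r\ge0:\ P^{\otimes n}(|\hat\pi_n-\pi(P)|>r)\to0\big\}.
$$

**Theorem 5.3** (Exact worst-case error). *For every bounded continuous claim $G$,*
$$
\inf_{\hat\pi}\ \sup_{P\in\mathcal K}e(\hat\pi,P)=r_G ,
$$
*and a constant estimator attains the infimum.*

*For the call $(S_1-2)^+$ and the one-jump markets $S=2+y\in[1,3]$, the prices fill $(0,1/2]$. The corresponding worst-case error over these markets alone is $1/4$.*

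*Proof.* In both statements, the midpoint of the range of prices gives the upper bound.

Consider first the call, whose price is $q(A)/2$. Suppose that, for some $r<1/4$, an estimator has error less than $r$ in all one-jump markets. Choose $\gamma>0$ with $\gamma/2<1/4-r$. Then $\varphi_n=\mathbf 1_{\{\hat\pi_n<1/4\}}$ contradicts Lemma 5.2.

For a general claim, suppose that $\sup_{\mathcal K}e(\hat\pi,\cdot)<r<r_G$. Choose two complete markets, with ELMMs $Q_0$ and $Q_1$, whose prices satisfy $\pi_1-\pi_0>2r$. We use a small copy of $y$ to switch between them.

Let $y$ have law $P_{A,p}$. Given $y$, let $\zeta$ have law $Q_0$ if $y_1=0$, and law $Q_1$ otherwise. For $\varepsilon\in(0,1)$, with $e_1$ the first unit vector, set
$$
\xi_t=\begin{cases}\xi_0+\varepsilon\,y_{t/\varepsilon}\,e_1,&t\le\varepsilon,\\ \zeta_{(t-\varepsilon)/(1-\varepsilon)}+\varepsilon\,y_1e_1,&t\ge\varepsilon .\end{cases}
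$$

This market is complete. It is locally bounded, and replacing the law of $y$ by its martingale measure gives an ELMM. Conversely, let $Q$ be any ELMM. Lemma 5.1 determines the law of $y$ under $Q$. Condition $Q$ on a non-null event in $\sigma(y)$ contained in $\{y_1=0\}$. The law of $\zeta$ is then equivalent to $Q_0$. Moreover, $\zeta$ is a local martingale in its own filtration, because stopping times of that filtration make it bounded. Its law is therefore $Q_0$. The same argument gives $Q_1$ on $\{y_1\ne0\}$, so $Q$ is unique.

The path $\xi$ is within uniform distance $\varepsilon$ of $t\mapsto\zeta_{(t-\varepsilon)^+/(1-\varepsilon)}$. By right continuity at $0$, the latter path converges to $\zeta$ in the Skorokhod topology as $\varepsilon\to0$. Thus $G(\xi)\to G(\zeta)$ for each $\zeta$, uniformly in $y$. By bounded convergence and Lemma 5.1, the price of $G$ tends to
$$
(1-q(A))\,\pi_0+q(A)\,\pi_1 ,
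$$
uniformly in $(A,p)$.

Put $\bar\pi=(\pi_0+\pi_1)/2$. Fix $\varepsilon$ and $\gamma$ so small that the price is below $\bar\pi-r$ when $q(A)<\gamma$, and above $\bar\pi+r$ when $q(A)>1-\gamma$. Let $\varphi_n$ be the conditional probability of $\{\hat\pi_n<\bar\pi\}$ given the $n$ copies of $y$. This function does not depend on $(A,p)$, and it contradicts Lemma 5.2. ∎

**Theorem 5.4** (Boundary of stable valuation). *Let $S=\xi$. A valuation rule that is stable on $\mathcal N_\Phi$ exists if and only if $\Phi$ is superlinear. No rule is stable on $\mathcal K$.*

*Proof.* Sufficiency is Theorem 4.1.

Suppose $R$ is stable on $\mathcal K$, and let $G=1\wedge|S_1-S_0|$. Comparing a constant market with a binomial one shows that $r_G>0$. With $(P^n,\delta^n)$ from Lemma 4.3, put $\hat\pi_n=\int G\,dR(P^n,\delta^n)$. This estimator is Borel, because $(P^n,\delta^n)$ has countable range. It is strongly consistent on $\mathcal K$, which contradicts Theorem 5.3.

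Finally, if $\Phi$ is not superlinear, then $\mathcal N_\Phi=\mathcal N\supset\mathcal K$ by Proposition 2.2. ∎

**Remark 5.5.** The error bound $\delta$ cannot be removed from Theorem 4.1, as is usual for ill-posed problems [2]. Take $p=1/2$ and $A_\varepsilon=[\varepsilon^2,\varepsilon)$. The markets $P_{A_\varepsilon,p}$ and $P_{\emptyset,p}$ have bounded pricing densities, so they lie in every $\mathcal N_\Phi$. A stable rule that ignores $\delta$ must return the unique martingale measure of each, as constant approximations show. But $P_{A_\varepsilon,p}\to P_{\emptyset,p}$ in total variation, while $q(A_\varepsilon)\to0$ and $q(\emptyset)=1$.

## 6 Conclusions and further research

For continuous prices, NFLVR gives both the existence of an ELMM and its recovery from every weak approximation with known error bounds. The same holds for locally bounded prices with jumps under any fixed superlinear local integrability condition. Without that condition, rare jumps can carry information that determines prices but that no estimator extracts in every market.

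Our rule is defined through infinite-dimensional optimization problems, and we claim no convergence rate or efficient implementation. Obtaining these under quantitative assumptions is a natural next step. Two further questions are whether an analogue of Theorem 4.1 holds for supermartingale measures under short-sale restrictions, and what can be recovered from one long dependent trajectory.

## A Approximation by elementary strategies

*Proof of Lemma 3.2.* (i) The set of times at which $\xi$ jumps with positive $P$-probability is countable. Shift the interior dates $t_1,\dots,t_{J-1}$ to the right by $s_n\downarrow0$, avoiding this set, and keep the functions $h_j$. The resulting processes $X^n$ satisfy $u_{X^n}\le2\sum_j\|h_j\|_\infty$. By right continuity, they converge uniformly to $X$ on every path.

It remains to show that, for an elementary $X$, the map $(X_1,u_X)$ is continuous at every path $\omega$ with no jump at the interior dates. Let $\omega_i\to\omega$, with time changes $\lambda_i$ such that $\lambda_i\to\mathrm{id}$ and $\omega_i\circ\lambda_i\to\omega$ uniformly. For each date $t_j$,
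$$
\omega_i(\lambda_i(t)\wedge t_j)=(\omega_i\circ\lambda_i)\big(t\wedge\lambda_i^{-1}(t_j)\big)\longrightarrow\omega(t\wedge t_j)
$$
uniformly in $t$. Here we use the continuity of $\omega$ at the interior dates and the fact that $\lambda_i$ fixes $0$ and $1$. Hence $X(\omega_i)\circ\lambda_i\to X(\omega)$ and $W(\omega_i)\circ\lambda_i\to W(\omega)$ uniformly, which proves the claim.

(ii) Write $\ell(X')=\mathbb E_P[1\wedge|X'_1-X_1|+\psi(u_{X'})]$, so that $\ell(X)=0$. By bounded convergence, $\ell$ is continuous along ucp-convergent sequences whose perturbations $u$ are uniformly bounded. We make three successive approximations.

**Bounded positions.** Write $X=x+H\cdot S$. The processes $x+(H\mathbf 1_{\{|H|\le n\}})\cdot S$ converge to $X$ in ucp and have jumps at least $-1$. Stop each when it first falls below $-1$. The stopped processes are at least $-2$. Since $X\ge0$, they still converge to $X$ in ucp. We obtain $\bar X=x+\bar H\cdot S$ with $|\bar H|\le C$ for a constant $C$, with $\bar X\ge-2$, and with $\ell(\bar X)<\varepsilon$.

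**Elementary positions.** Scalar integrands of the form $\sum_jh_j(\xi_{t_0},\dots,\xi_{t_j})\mathbf 1_{(t_j,t_{j+1}]}$ form an algebra containing the constants. Up to evanescent sets, they generate the predictable $\sigma$-field on $\Omega\times(0,1]$. Under an ELMM, localize $S$ to a bounded martingale. The monotone class theorem, the Itô isometry and Doob's inequality then give elementary $X^n\to\bar X$ in ucp, with $X^n_0=x$. We may assume that their positions are bounded by $C$, since projecting onto the ball of radius $C$ does not increase the distance to $\bar H$. Compare [3, Lemma 4.1].

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-3,\infty)$ and to $0$ on $(-\infty,-4]$. Define $\tilde X^n$ recursively by multiplying the position of $X^n$ at each date $t_j$ by $\chi(\tilde X^n_{t_j})$. This process is elementary. It equals $X^n$ on $\{\sup_t|X^n_t-\bar X_t|<1\}$, so $\tilde X^n\to\bar X$ in ucp.

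If $\tilde X^n_{t_j}>-4$, then $\tilde X^n_t\ge-4-2CW_t$ on the next trading interval. Otherwise $\tilde X^n$ is constant on that interval. By induction, $u_{\tilde X^n}\le4+2C$. Hence $\ell(\tilde X^n)<\varepsilon$ for some $n$.

**Continuity.** Apply (i) to this $\tilde X^n$. ∎
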